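# THE ROBUST FISTA-LIKE ALGORITHM AT FLAT MINIMA: A THRESHOLD AT ORDER FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FISTA variant of Florea and Vorobyov lowers its Lipschitz estimate in order to profit from small curvature near the solution, yet its guarantee remains $\mathcal O(1/k^2)$. We ask how fast it is when the curvature vanishes at the solution. We consider smooth unconstrained convex problems with flatness, growth and curvature of order $p>2$, and with condition number $\kappa$. Apart from a logarithmic term due to the initial estimate, the unmodified method reaches relative accuracy $\varepsilon$ in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations when $p>4$. It thus attains an accelerated linear rate without restarts or knowledge of the problem. For $p=4$ we obtain $\mathcal O(\sqrt\kappa\log^{3/2}(1/\varepsilon))$. For $2<p<4$ we obtain $\mathcal O(\sqrt\kappa\,\varepsilon^{-(4-p)/(3p)})$, and we prove that this bound is tight for the standard line search parameters when $\kappa$ is large enough in terms of $\varepsilon$. We also prove a linear rate for separable logistic regression, with iteration count inversely proportional to the margin up to logarithms.

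***Index Terms***— FISTA, backtracking, flat minimum, linear convergence, lower bound

## 1. INTRODUCTION

Accelerated gradient methods are commonly run with a line search, because the curvature of the objective is seldom known. The search in FISTA [1] can only shorten the step. Florea and Vorobyov [2] proposed a variant that tries a longer step at every iteration and adjusts its weights accordingly. Closely related schemes appear in [3, 4].

One motivation in [2] is an objective whose curvature is high near the starting point and low near the solution. The analysis there bounds the error by a multiple of $1/T_k$, where $T_k$ is an accumulated weight, and shows that $T_k$ grows at least quadratically. The bounds in [4, 5] involve an average of the Lipschitz estimates, which is known only after the run. These results leave open how fast $T_k$ grows in the situation that motivated the method.

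We study this question for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and differentiable, with minimizer $x^*$ and minimum $f^*$. Given $p>2$ and a starting point $x_0\ne x^*$, we assume that

$$\langle\nabla f(x),x-x^*\rangle\ge p\,(f(x)-f^*)\quad\text{for all }x, \tag{2}$$

$$f(x)-f^*\ge\mu\|x-x^*\|^p\quad\text{for all }x, \tag{3}$$

$$\nabla f\text{ is }\ell s^{1-2/p}\text{-Lipschitz on }\{f-f^*\le s\}\quad\text{for }0<s\le2(f(x_0)-f^*). \tag{4}$$

The *condition number* is $\kappa=\ell\mu^{-2/p}$. Conditions (2) and (3) are global forms of the flatness and growth conditions of [6], and bounds of type (4) appear in [7, 8]. All three hold for any convex form of degree $p$ that is positive away from the origin. They also hold for $\|A(x-x^*)\|^p$ with $A$ injective, where $\kappa=p(p-1)\operatorname{cond}(A)^2$.

Several approaches to such problems have been studied. With a fixed step and enough damping, Nesterov's method has the polynomial rate $k^{-2p/(p-2)}$ [9], and this exponent is attained [10]. Linear rates can be obtained by rescaling the gradient [11] or by matching a kinetic energy to $f$ [12]. Both use knowledge of the problem, and the accelerated linear rates of [11] also use restarts. Polyak steps, which use $f^*$, give a nearly linear local rate under quartic growth, even if only some directions are flat [13]. Gradient descent with Armijo search adapts to curvature that decreases with the function value [8], but without acceleration.

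The exponent $4$ is known to be special for the differential equation that models Nesterov's method [14]. Its trajectories have error $\mathcal O(t^{-2p/(p-2)})$ when $p\ge4$, and can be slower when $p<4$ [6]. Morteza and Wright [15] explain the role of $p=4$ through the critical Sobolev exponent and the Pohozaev identity. In continuous time, however, the rates are polynomial on both sides of the threshold.

In this work, we show that the line search of [2] turns this threshold into a change from polynomial to logarithmic dependence on the accuracy, in bounds proportional to $\sqrt\kappa$. Our Lyapunov function is adapted from [6, 14]. The main new tools are a discrete Pohozaev inequality that tolerates the fluctuating steps of the search, and a construction that forces the search to reject prescribed trials.

## 2. ROBUST LINE SEARCH AT A FLAT MINIMUM

Algorithm 1 is the method of [2], written for problem (1). Its inputs are $x_0$, $L_0>0$, $\gamma_u>1$ and $\gamma_d\in(0,1)$.

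> **Algorithm 1** The robust FISTA-like algorithm [2]
>
> Set $z_0=x_0$ and $T_0=0$. For $k=0,1,\dots$:
>
> 1. Set $\hat L=\gamma_dL_k$.
> 2. Let $\hat t>0$ solve $\hat L\hat t^2=T_k+\hat t$, and set $\hat\theta=\hat t/(T_k+\hat t)$.
> 3. Set $\hat y=x_k+\hat\theta(z_k-x_k)$ and $\hat x=\hat y-\nabla f(\hat y)/\hat L$.
> 4. If $f(\hat x)>f(\hat y)-\|\nabla f(\hat y)\|^2/(2\hat L)$, multiply $\hat L$ by $\gamma_u$ and return to line 2.
> 5. Set $(L_{k+1},t_{k+1},\theta_{k+1},y_{k+1},x_{k+1})=(\hat L,\hat t,\hat\theta,\hat y,\hat x)$.
> 6. Set $T_{k+1}=T_k+\hat t$ and $z_{k+1}=z_k-\hat t\,\nabla f(\hat y)$.

We call one pass through lines 2 to 4 a *trial*. Write $\Lambda_0=\ell(f(x_0)-f^*)^{1-2/p}$ and $\log_+=\max\{\log,0\}$.

**Theorem 1.** *Assume (2)–(4) with $p>2$, and let $0<\varepsilon\le1/2$. Then $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ for all*

$$k\ge C\Big(\sqrt\kappa\,\Gamma_p(\varepsilon)+\log_+\frac{L_0}{\Lambda_0}\Big),\qquad 
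\Gamma_p(\varepsilon)=\begin{cases}\log(1/\varepsilon),&p>4,\\ \log^{3/2}(1/\varepsilon),&p=4,\\ \varepsilon^{-(4-p)/(3p)},&2<p<4,\end{cases} \tag{5}$$

*where $C$ depends only on $p$, $\gamma_u$ and $\gamma_d$.*

The proof also gives $L_k\le\max\{L_0,2\gamma_u\Lambda_0\}$. Hence $k$ iterations use $\mathcal O(k+\log_+(\Lambda_0/L_0))$ trials in total.

For $p>4$, the order in (5) is optimal at high accuracy among dimension-free bounds. Our proof is valid in Hilbert space. There, [16, Theorem 2.1.13] provides a quadratic $\|A(x-x^*)\|^2$ with any prescribed $a=\operatorname{cond}(A)\ge2$ on which every method that moves in the span of its past gradients has $\|x_k-x^*\|\ge(\frac{a-1}{a+1})^k\|x_0-x^*\|$. The gradients of $\|A(x-x^*)\|^p$ have the same directions. On this function, such methods therefore need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ gradients when $\varepsilon\le\kappa^{-p}$.

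Below the threshold, the polynomial factor in (5) is necessary for Algorithm 1. We prove this for the parameters used in [2].

**Theorem 2.** *Let $2<p<4$, $\gamma_u=2$ and $\gamma_d=0.9$. There is $c=c(p)>0$ with the following property. For every $\varepsilon\in(0,c]$ and every $\kappa\ge\kappa_0(p,\varepsilon)$, there exist a convex $f\in C^2(\mathbb R^3)$ and a point $x_0$ satisfying (2)–(4) with condition number $\kappa$, and an estimate $L_0\le\Lambda_0$, such that*

$$f(x_k)-f^*>\varepsilon(f(x_0)-f^*)\quad\text{for all }k\le c\sqrt\kappa\,\varepsilon^{-(4-p)/(3p)}.$$

Losses with exponential tails correspond formally to $p=\infty$, with the minimizer at infinity.

**Theorem 3.** *Let $f(x)=\sum_{i=1}^N\log(1+e^{-\langle a_i,x\rangle})$, where $\|a_i\|\le1$ and $\langle a_i,u\rangle\ge\gamma>0$ for some unit vector $u$. Let $x_0=0$ and $0<\varepsilon\le1/2$. Then $f(x_k)\le\varepsilon$ for all*

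$$k\ge C\Big(\frac{\log^2(2N/\gamma)+\log(1/\varepsilon)}{\gamma}+\log_+L_0\Big),$$

*where $C$ depends only on $\gamma_u$ and $\gamma_d$.*

For comparison, [8] gives $\mathcal O(\gamma^{-2}\log^2(1/\varepsilon))$ iterations for Armijo gradient descent on the averaged loss. Methods designed for linear separation already achieve the factor $1/\gamma$ [17]. Algorithm 1 achieves it while treating the loss as a black box.

## 3. CONVERGENCE ANALYSIS

We subtract a constant so that $\inf f=0$. In this section, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $p$, $\gamma_u$ and $\gamma_d$.

### 3.1. One iteration

Let $v_k=z_k-x_k$. Within iteration $k$ we drop the index $k$, mark the new state by $+$, and write $L,t,\theta,y$ for the accepted values. Put $d=t\nabla f(y)$ and $w=v-d$. Since $1/L=\theta t$,

$$y=x+\theta v,\quad x^+=y-\theta d=x+\theta w,\quad v^+=(1-\theta)w,\quad T=(1-\theta)T^+. \tag{6}$$

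In particular, $T^+v^+=Tv-Td$ and $T_kx_k=\sum_{j\le k}t_jz_j$. The acceptance test reads

$$T^+f(x^+)+\tfrac12\|d\|^2\le T^+f(y). \tag{7}$$

From $L_kT_k\theta_k^2=1$ we obtain, for every trial of an iteration $k\ge1$,

$$\frac{\hat\theta^2}{1-\hat\theta}=\frac{L_k}{\hat L}\,\theta_k^2\le\frac1{\gamma_d}. \tag{8}$$

Thus $\theta\le\bar\theta(\gamma_d)<1$ and $T^+\le CT$ for $k\ge1$.

Convexity gives $T^+f(y)\le T^+f(x)+\langle d,v\rangle$. With (7), this yields

$$T^+f(x^+)+\tfrac12\|w\|^2\le T^+f(x)+\tfrac12\|v\|^2. \tag{9}$$

Define

$$W_k=T_kf(x_k)+\tfrac12\|v_k\|^2,\qquad E_k=W_k/T_k\quad(k\ge1),\qquad E_0=f(x_0).$$

The energy $E_k$ bounds $f(x_k)$, and it is non-increasing by (9). We may assume $E_k>0$, since otherwise the method has stopped at a minimizer.

For any point $\bar x$, convexity also gives $T^+f(y)\le Tf(x)+tf(\bar x)+\langle d,z-\bar x\rangle$. Combining this with (7) and summing recovers the estimate of [2]:

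$$T_k(f(x_k)-f(\bar x))+\tfrac12\|z_k-\bar x\|^2\le\tfrac12\|x_0-\bar x\|^2. \tag{10}$$

### 3.2. The search follows the energy

**Lemma 1.** *Let $\nabla f$ be $\Lambda(s)$-Lipschitz on $\{f\le s\}$ for $0<s\le2f(x_0)$, where $\Lambda$ is positive and non-decreasing. Call iteration $k$ regular if $L_{k+1}\le\gamma_u\Lambda(2E_k)$.*

*(a) Every trial with $\hat L\ge\Lambda(2E_k)$ is accepted.*

*(b) For any $\bar T,\bar\Lambda>0$, at most $1+2\sqrt{\gamma_u\bar\Lambda\bar T}$ regular iterations have $T_k\le\bar T$ and $\Lambda(2E_k)\le\bar\Lambda$.*

*(c) For $\varepsilon<f(x_0)$, at most $C\log\big(\max\{L_0,\Lambda(2f(x_0))\}/\Lambda(2\varepsilon)\big)$ irregular iterations have $E_k>\varepsilon$.*

*Proof.* (a) Let $\mathcal S=\{f\le2E_k\}$ and $\Lambda=\Lambda(2E_k)$. Take $a\in\mathcal S$ with $g=\nabla f(a)\ne0$. The ray $a-hg$, $h\ge0$, initially lies in $\mathcal S$. As long as it does,

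$$f(a-hg)\le f(a)-h(1-\Lambda h/2)\|g\|^2.$$

It therefore cannot leave $\mathcal S$ before $h=2/\Lambda$. Hence the test holds at every point of $\mathcal S$ when $\hat L\ge\Lambda$. Taking $h=1/\Lambda$ also gives $\|\nabla f\|^2\le2\Lambda f$ on $\mathcal S$, so $\sqrt f$ is $\sqrt{\Lambda/2}$-Lipschitz there.

It remains to show that $\hat y\in\mathcal S$. This is clear if $v=0$. Otherwise $\hat\theta^2<1/(\Lambda T)$, so every $a\in[x,\hat y]\cap\mathcal S$ satisfies

$$\sqrt{f(a)}<\sqrt{f(x)}+\|v\|/\sqrt{2T}\le\sqrt{2E_k}.$$

The segment thus never reaches the level $2E_k$.

(b) Each such iteration increases $\sqrt{T_k}$ by at least $t/(2\sqrt{T^+})=1/(2\sqrt L)\ge1/(2\sqrt{\gamma_u\bar\Lambda})$.

(c) By (a), an irregular iteration accepts its first trial. Hence $U_k=\max\{L_k,\gamma_u\Lambda(2E_k)\}$ is non-increasing, and each irregular iteration multiplies it by $\gamma_d$. If that iteration has $E_k>\varepsilon$, then $U_{k+1}>\gamma_u\Lambda(2\varepsilon)$. ∎

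### 3.3. A discrete Pohozaev inequality

Assume (2)–(4). Translating and rescaling $x$ and $f$, with the corresponding change of $L_0$, preserves the run, $\kappa$ and $L_0/\Lambda_0$. We may therefore take $x^*=0$ and $f(x_0)=\mu=1$. Then $\Lambda(s)=\kappa s^{1-2/p}$. Moreover $\kappa\ge2$, because $1=f(x_0)\le\frac\kappa2\|x_0\|^2\le\frac\kappa2$. Set

$$b=\frac3{p+2},\qquad m=2-2b=pb-1,\qquad \beta=m-1=\frac{p-4}{p+2},$$

$$\Phi_k=W_k+b\langle v_k,x_k\rangle,\qquad \rho_k=E_k^{1/p}.$$

By (3), both $\|x_k\|$ and $\|x_{k+1}\|$ are at most $\rho_k$. Condition (2) at $y=x^++\theta d$, combined with (7), gives for every $k\ge0$

$$\theta T^+f(x^+)+\Big(\frac12-\frac1p\Big)\theta\|d\|^2\le\frac1p\|d\|\,\|x^+\|. \tag{11}$$

The next lemma uses flatness at both $x$ and $y$. The two inequalities are mixed so that consecutive step sizes never have to be close.

**Lemma 2.** *For $k\ge1$,*

$$(1-\theta)^{-m}\Phi^+\le\Phi+C\theta\big(\rho^2+|\beta|\rho\sqrt W\big). \tag{12}$$

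*Proof.* Put $\sigma=2\theta/(p+2)$ and $\lambda=((1-\theta)(1+\sigma))^{1/p}\in(0,1)$. By (2), $s^{-p}f(sx)$ is non-decreasing in $s>0$, so $f(\lambda x)\le\lambda^pf(x)$. Convexity between $y$ and $\lambda x$, and (2) at $y$, give respectively

$$T^+f(y)\le(1+\sigma)Tf(x)+\langle d,v\rangle+\frac{1-\lambda}\theta\langle d,x\rangle,$$

$$p\sigma T^+f(y)\le\sigma\langle d,v\rangle+\frac\sigma\theta\langle d,x\rangle.$$

Adding them and dividing by $1+\sigma$, we obtain

$$R\,T^+f(y)\le Tf(x)+\langle d,v\rangle+B\langle d,x\rangle,$$

where

$$R=1+\frac{m\theta}{1+\sigma},\qquad B=\frac{1-\lambda+\sigma}{\theta(1+\sigma)}=b+\mathcal O(\theta).$$

Now apply (7), $d=v-w$ and $2\langle d,v\rangle=\|v\|^2-\|w\|^2+\|d\|^2$. Since $R-1\ge m\theta/2$,

$$R\,T^+f(x^+)+\tfrac12\|w\|^2+b\langle w,x\rangle\le\Phi+C\theta\rho\|d\|-\tfrac{m\theta}4\|d\|^2.$$

We have $(1-\theta)^{-m}=R+\mathcal O(\theta^2)$, and (11) gives $\theta^2T^+f(x^+)\le\theta\rho\|d\|$. We may thus replace $R$ by $(1-\theta)^{-m}$ after increasing $C$. Maximizing the right side over $\|d\|$ yields

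$$(1-\theta)^{-m}T^+f(x^+)+\tfrac12\|w\|^2+b\langle w,x\rangle\le\Phi+C\theta\rho^2. \tag{13}$$

By (6), the remaining part of $(1-\theta)^{-m}\Phi^+$ is

$$(1-\theta)^{-m}\Big(\tfrac12\|v^+\|^2+b\langle v^+,x^+\rangle\Big)=(1-\theta)^{-\beta}\Big(\frac{1-\beta\theta}2\|w\|^2+b\langle w,x\rangle\Big).$$

This differs from $\frac12\|w\|^2+b\langle w,x\rangle$ by at most $C|\beta|(\theta^2\|w\|^2+\theta\rho\|w\|)$. Finally, $\theta\|w\|=\|x^+-x\|\le2\rho$, and $\|w\|\le C\sqrt W$ by (9). Together with (13), this proves (12). ∎

**Lemma 3.** *Let $q(T)=1$ for $p>4$, $q(T)=1+\log T$ for $p=4$, and $q(T)=T^{-2\beta}$ for $p<4$. Whenever $T_k\ge1$,*

$$T_kE_k^{1-2/p}\le Cq(T_k). \tag{14}$$

*Proof.* Let $k_0$ be the first index with $T_{k_0}\ge1$. We first check that

$$T_{k_0}E_{k_0}^{1-2/p}\le C. \tag{15}$$

If $k_0\ge2$, then $T_{k_0}\le C$ and $E_{k_0}\le1$. If $k_0=1$, then $\theta_1=1$ and $v_1=0$, and (11) gives $T_1f(x_1)\le C\|x_1\|^2\le Cf(x_1)^{2/p}$.

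Put $P_j=T_j^mW_j$. The definitions give

$$T_j^m\rho_j^2=T_j^{2\beta}P_j^{2/p},\qquad T_j^m\rho_j\sqrt{W_j}=T_j^\beta P_j^{1/2+1/p},\qquad P_j^{1-2/p}=T_j^{2\beta+1}E_j^{1-2/p}. \tag{16}$$

In particular, $|T_j^m\Phi_j-P_j|\le CT_j^\beta P_j^{1/2+1/p}$.

Let $M=\max_{k_0\le j\le k}P_j$ and $S=T_k^{\beta}\sqrt{q(T_k)}$. Since $\theta_{j+1}\le\log(T_{j+1}/T_j)\le C$,

$$\sum_{j=k_0}^{k-1}\theta_{j+1}T_j^a\le C\int_1^{T_k}T^{a-1}\,dT\qquad\text{for }a\in\{\beta,2\beta\}.$$

Multiply (12) by $T_j^m$ and sum from $k_0$ up to the index at which $M$ is attained. In each of the three cases for $p$, we obtain

$$M\le P_{k_0}+CSM^{1/2+1/p}+CS^2M^{2/p}.$$

By (15) and (16), $P_{k_0}^{1-2/p}\le CS^2$. One of the three terms on the right is at least $M/3$, so $M^{1-2/p}\le CS^2$. The last identity in (16) now gives (14). ∎

### 3.4. Proof of Theorem 1

By (14), $E_k\le\varepsilon$ once $T_k\ge T_\varepsilon$. Here we may take $T_\varepsilon=C/\varepsilon$ for $p\ge4$, and $T_\varepsilon=C\varepsilon^{-1/(bp)}$ for $p<4$. Since $E_k$ is non-increasing, it suffices to count the iterations with $E_k>\varepsilon$.

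By Lemma 1(c), at most $C(\log(1/\varepsilon)+\log_+(L_0/\kappa))$ of them are irregular. By Lemma 1(b), at most $C\sqrt\kappa$ regular iterations have $T_k<1$.

If $2^i\le T_k<2^{i+1}$ with $i\ge0$, then (14) gives $\Lambda(2E_k)\le C\kappa q(2^i)2^{-i}$. This range therefore contains at most $C\sqrt{\kappa q(2^i)}$ regular iterations. Summing over $2^i\le T_\varepsilon$ gives $C\sqrt\kappa\,\Gamma_p(\varepsilon)$. ∎

For $p>4$, the proof shows that regular iterations have $\theta_{k+1}\ge1/(C\sqrt\kappa)$. The value $1/\sqrt\kappa$ is what one would choose for a strongly convex problem with known condition number. In FISTA, by contrast, $\theta_k$ decays like $2/k$.

### 3.5. Proof of Theorem 3

The scalar loss $l(s)=\log(1+e^{-s})$ satisfies $l''\le-l'=1-e^{-l}\le l$. Hence Lemma 1 applies with $\Lambda(s)=s$, and

$$-\langle\nabla f(x),u\rangle\ge\tfrac\gamma2\min\{f(x),1\}. \tag{17}$$

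Apply (10) at every $j\le k$, with $\bar x=\gamma^{-1}\log(e+NT_k)\,u$. Then $T_jf(\bar x)\le1$. As $x_k$ is an average of the $z_j$, we get

$$W_k\le C\gamma^{-2}\log^2(e+NT_k).$$

Put $H=\log(2N/\gamma)$ and $T_*=C_0H^2/\gamma^2$. For a large enough constant $C_0$, the condition $T_k\ge T_*$ implies $E_k\le1$. The first accepted test gives $T_1\le2f(0)/\|\nabla f(0)\|^2\le8/\gamma^2<T_*$. The first index $k_0$ with $T_{k_0}\ge T_*$ thus satisfies $T_{k_0}\le CT_*$. Consequently, $W_k\le CH^2/\gamma^2$ for $k\le k_0$.

For $k\ge k_0$, multiplying (9) by $T^2/T^+$ gives

$$T^+W^+-TW\le\big((T^+)^2-T^2\big)f(x^+)\le CTt\,f(x^+).$$

Since $f(x^+)\le\min\{f(y),1\}$, relation (17) gives

$$\langle T^+v^+-Tv,u\rangle\ge\tfrac\gamma2Tt\,f(x^+).$$

It also gives $\langle v_{k_0},u\rangle\ge0$. Summing, we obtain $T_kW_k\le T_{k_0}W_{k_0}+C\gamma^{-1}T_k\sqrt{W_k}$, and therefore

$$W_k\le C\gamma^{-2}(1+H^2T_*/T_k).$$

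We now count regular iterations by Lemma 1(b), using $\Lambda(2E_k)=2E_k\le2N$ and $E_k=W_k/T_k$. At most $C$ of them have $T_k<1/N$. Each of the $\mathcal O(H)$ dyadic ranges between $1/N$ and $T_*$ contains at most $CH/\gamma$. The range $[2^iT_*,2^{i+1}T_*)$ contains at most $C\gamma^{-1}(1+H2^{-i/2})$, and there $E_k\le C2^{-i}$. Summing over $i\le C\log(1/\varepsilon)$ and adding the count from Lemma 1(c) completes the proof. ∎

## 4. WORST-CASE ANALYSIS

We now prove Theorem 2. We first construct a function on which the continuous-time method follows a planar spiral. We then prescribe a sequence of short steps along the spiral, and use a third coordinate to make the search choose exactly those steps.

Here $b=3/(p+2)\in(1/2,3/4)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$.

### 4.1. The spiral

Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. For a small $\eta>0$, put $J=\eta\zeta$ and

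$$r(T)=(1+T)^{-b},\qquad \varphi'(T)=\frac{J}{T^2r^2},\quad\varphi(0)=0,\qquad X(T)=r\,(\cos\varphi,\sin\varphi,0).$$

Regarding $T$ as a function of $r$, define

$$h(r)=-\frac{J'(T)}{Tr}(-\sin\varphi,\cos\varphi,0),$$

$$\phi'(r)=b(1-b)r^{1+1/b}+b(1+b)r^{1+2/b}+\frac{J^2}{T^3r^3}-\langle h'(r),X(T)\rangle,\qquad\phi(0)=0.$$

For $r\ge2^{-b}$, the function $h$ and the last two terms are taken to be zero. Let

$$G_0(x)=\phi(\|x\|)+\langle h(\|x\|),x\rangle,\qquad x\in\mathbb R^3.$$

The function $G_0$ is even in the third coordinate, and $G_0(X(T))=\phi(r(T))$. The first two terms of $\phi'$ add up to $-Tr''-2r'$, and the third equals $Tr\varphi'^2$. The angular component of $TX''+2X'$ is $J'/(Tr)$. Hence

$$TX''+2X'+\nabla G_0(X)=0. \tag{18}$$

For small $\eta$, the following hold at every $x\ne0$, with the upper bound restricted to a fixed bounded set:

$$c\|x\|^{p-2}I\preceq\nabla^2G_0(x)\preceq C\|x\|^{p-2}I,\qquad\langle\nabla G_0(x),x\rangle>pG_0(x). \tag{19}$$

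To see this, note that $1+1/b>p-1$ because $p<4$. For $r\le3^{-b}$ we have $h=0$, and the third term of $\phi'$ is $\eta^2r^{p-1}(1-r^{1/b})^{-3}$. Thus $\phi'$ is a convergent series of powers with positive coefficients. One exponent is $p-1$ and all others are larger, which gives (19) in this region.

For $\|x\|\ge3^{-b}$, the part of $G_0$ that does not involve $\eta$ is a positive combination of two powers of $\|x\|$ with exponents above $p$. The remainder is $\mathcal O(\eta)$ in $C^2$, and constant for $\|x\|\ge2^{-b}$. We fix $\eta=\eta(p)$ small enough for (19) to hold and for $\phi$ to be increasing.

### 4.2. A prescribed run

Given a small $\varepsilon$, define $\bar T$ by $\phi(r(\bar T))=2\varepsilon\phi(1)$. Then $\bar T\asymp\varepsilon^{-1/(bp)}$. Let $D=D(p)$ be a large constant, chosen in Section 4.4. The constants $c,C$ used before that choice do not depend on it. For large $K$, put

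$$\delta=D/\sqrt K,\qquad\tau(T)=\delta(1+T)^{2-2b}.$$

The formulas for $r$ and $\varphi'$ give

$$\tau\|X'\|\asymp\delta r,\qquad(1+T)/\tau^2=r^{p-2}/\delta^2. \tag{20}$$

Below, $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with $p$, $\varepsilon$ and $D$ fixed. They are uniform in $k$.

Run Algorithm 1 on $G_0$ from $x_0=X(0)$ and $L_0=K$, for as long as $T_k\le\bar T$, with line 4 replaced by this rule:

> Reject the first trial exactly when $\hat t>\tau(T_k)$. Always accept the second.

The run stays in the plane $x^{(3)}=0$, and $L_{k+1}/L_k\in\{0.9,1.8\}$.

By (8), the values $\hat\theta$ are bounded by the iterates of the increasing map $\theta\mapsto\theta'$ defined by $\theta'^2/(1-\theta')=\theta^2/0.9$. Started at $1$, these iterates decrease to $0.1$. Hence there is an absolute constant $k_1\ge2$ such that $\theta_k\le1/8$ and $\hat\theta\le1/8$ in all iterations $k\ge k_1$. No rejection occurs earlier, because there $\hat t=\mathcal O(1/K)<\delta$.

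After a rejection, $1.8L_kt_k^2=1.8T_k\ge T_k+t_k$, so $t_{k+1}\le t_k$. As $\tau$ is increasing, induction gives

$$t_{k+1}\le\tau(T_k)\quad\text{for all }k. \tag{21}$$

It follows that every trial has $\hat L\ge1/(2\tau(\bar T))$, which tends to infinity. By induction, $x_k$ and $z_k$ stay in the unit ball and every accepted trial passes the true test for $G_0$. Indeed, (19) gives the test at any point of that ball, and (10) with $\bar x=0$ then keeps the next state in the ball.

The run follows the spiral. With $Z=X+TX'$, equation (18) becomes $Z'=-\nabla G_0(X)$ and $TX(T)=\int_0^TZ$. Put $\Delta_k=\max_{j\le k}\|z_j-Z(T_j)\|$. From $T_kx_k=\sum_{j\le k}t_jz_j$, (6) and (21), both $x_k$ and $y_{k+1}$ lie within $\Delta_k+\mathcal O(\delta)$ of $X(T_k)$. Thus $\Delta_{k+1}\le\Delta_k+\mathcal O(t_{k+1})(\Delta_k+\delta)$, and Gronwall's inequality gives

$$x_k=X(T_k)+\mathcal O(\delta),\qquad v_k=T_kX'(T_k)+\mathcal O(\delta). \tag{22}$$

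### 4.3. Rejected points are isolated

Let $\hat y_k$ be the point rejected in iteration $k$, when there is one. Write $r_k=r(T_k)$.

**Lemma 4.** *There is $c_1=c_1(p)>0$ such that, for large $K$, the balls with centers $\hat y_k$ and radii $\omega_k=c_1\delta r_k$ are pairwise disjoint and contain no accepted point $y_j$.*

*Proof.* Since $r'<0$, the arc $X([0,\bar T+1])$ is smooth and embedded. Extend it slightly at both ends. In a thin tube around it, let $\pi(x)$ be the arc length parameter of the nearest point. The function $\pi$ is smooth, and on the arc its gradient is the unit tangent.

Put $s_k=\theta_{k+1}\|v_k\|$. Every trial of iteration $k$ satisfies

$$\pi(\hat y)-\pi(x_k)=(1+o(1))\,\hat\theta\|v_k\|,$$

and the accepted step satisfies

$$\pi(x_{k+1})\ge\pi(y_{k+1})-o(s_k),\qquad\|v_{k+1}\|\ge(1-\theta_{k+1}-o(1))\|v_k\|.$$

For $T_k\le1/2$, these relations hold without error terms. There the run lies on the first axis, and both $v_k$ and $-d$ point toward the origin. For $T_k>1/2$, they follow from (6) and (22), since $\hat\theta$ and $d$ are $\mathcal O(\delta)$ while $\|v_k\|$ is bounded away from zero.

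For $k\ge k_1$, relation (8) gives $\theta_{k+2}/\theta_{k+1}\ge\sqrt{(7/8)/1.8}$. Hence $s_{k+1}\ge(0.61-o(1))s_k$. At a rejection, (8) also gives $7/4\le(\hat\theta/\theta_{k+1})^2\le2$. For large $K$, the whole sequence $\pi(y_j)$ is therefore non-decreasing, and at each rejection

$$0.3s_k\le\pi(\hat y_k)-\pi(y_{k+1})\le0.45s_k,\qquad\pi(y_{k+2})-\pi(y_{k+1})\ge0.6s_k.$$

The last inequality is needed only if $y_{k+2}$ belongs to the run.

Thus $\pi(\hat y_k)$ differs by at least $0.15s_k$ from every $\pi(y_j)$, and by at least $0.15(s_k+s_j)$ from every other $\pi(\hat y_j)$. Since $\|\nabla\pi\|=1+o(1)$ within distance $o(1)$ of the arc, the balls of radii $s_k/10$ have the required properties.

It remains to bound $s_k$ from below at a rejection. We have $\|v_k\|\ge cT_k\|X'(T_k)\|$. For $T_k>1/2$ this follows from (22). For $T_k\le1/2$ it follows from

$$T_k\|v_k\|=\sum_{j\le k}T_{j-1}t_j\|\nabla G_0(y_j)\|\ge c(T_k^2-T_1^2)\ge cT_k^2,$$

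where we used $T_k\ge T_2\ge2T_1$. The rejected trial has $\hat t>\tau(T_k)$, so (20) gives

$$s_k\ge c\,\tau(T_k)\|v_k\|/T_k\ge c\,\delta r_k.\qquad∎$$

### 4.4. Forcing the rejections

Fix a smooth function $\psi$ supported in the open unit ball, vanishing on the plane $x^{(3)}=0$, with $\nabla\psi(0)=(0,0,1)$. Define

$$G(x)=G_0(x)+c_2\sum_kr_k^{p-2}\omega_k^2\,\psi\Big(\frac{x-\hat y_k}{\omega_k}\Big),\qquad f(x)=G\big(x^{(1)},x^{(2)},\sqrt K\,x^{(3)}\big),$$

where the sum is over the rejections.

The summands have disjoint supports by Lemma 4, and $\|x\|=(1+o(1))r_k$ on the $k$-th support. For a small $c_2=c_2(p)$, the Hessian bounds in (19) therefore hold for $G$. The perturbation is $o(1)$ in $C^1$ and is supported in a fixed compact set that avoids the origin. The strict inequality in (19) thus also persists for large $K$.

Consequently, $f$ is convex and $C^2$. It satisfies (2)–(4) with $x^*=0$, $\mu=c$ and $\ell=CK$. We take this $C$ large enough that $L_0=K\le\Lambda_0$. The condition number is a fixed multiple of $K$, so every large $\kappa$ is obtained.

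We claim that Algorithm 1 on $f$, with its true test, reproduces the prescribed run. On the plane we have $f=G_0$, and at the accepted points $\nabla f=\nabla G_0$. The accepted trials therefore pass.

At a rejected point,

$$\nabla f(\hat y_k)=\nabla G_0(\hat y_k)+(0,0,\xi_k),\qquad\xi_k=c_1c_2Dr_k^{p-1}.$$

For large $D$, we have $\xi_k\ge\|\nabla G_0(\hat y_k)\|$. Passing the test would then require

$$f(\hat x)-f(\hat y_k)-\langle\nabla f(\hat y_k),\hat x-\hat y_k\rangle\le\frac{\|\nabla f(\hat y_k)\|^2}{2\hat L}\le\frac{\xi_k^2}{\hat L}. \tag{23}$$

The planar part of $\hat x-\hat y_k$ is $o(1)$, and its third coordinate is $-\xi_k/\hat L$. By the lower Hessian bound for $G$, the left side of (23) is at least $cKr_k^{p-2}\xi_k^2/\hat L^2$. On the other hand, $\hat t>\tau(T_k)$ and (20) give $\hat L\le CKr_k^{p-2}/D^2$. The left side of (23) is thus at least $cD^2\xi_k^2/\hat L$. Choosing $D=D(p)$ large makes the trial fail, which proves the claim.

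Finally, by (21), the number of iterations needed for $T_k$ to exceed $\bar T$ is at least

$$\int_0^{\bar T}\frac{dT}{\tau(T)}\ge c\sqrt K\,\bar T^{2b-1}\ge c\sqrt\kappa\,\varepsilon^{-(4-p)/(3p)}.$$

Until then, (22) gives $f(x_k)\ge\phi(r(\bar T))-o(1)>\varepsilon f(x_0)$. This proves Theorem 2. ∎

## 5. CONCLUSION

For smooth convex problems satisfying (2)–(4), letting the Lipschitz estimate decrease changes the order of convergence. When $p>4$, the accumulated weight of [2] grows geometrically, and the method attains the optimal accelerated linear rate without modification. When $2<p<4$ and the standard parameters are used, no bound of the form $\sqrt\kappa$ times a polynomial in $\log(1/\varepsilon)$ holds. The exact exponent of $1/\varepsilon$ in bounds proportional to $\sqrt\kappa$ is then $(4-p)/(3p)$.

We have not determined whether the extra factor $\sqrt{\log(1/\varepsilon)}$ at $p=4$ is necessary. Theorem 2 takes $\kappa$ large after fixing $\varepsilon$, so it does not exclude an eventual linear rate with worse dependence on $\kappa$. Objectives with a non-differentiable term, and minima that are flat in only some directions, are not covered by our analysis.

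## 6. REFERENCES

[1] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[2] M. I. Florea and S. A. Vorobyov, "A robust FISTA-like algorithm," *Proc. IEEE ICASSP*, 2017.

[3] Y. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, 2013.

[4] K. Scheinberg, D. Goldfarb, and X. Bai, "Fast first-order methods for composite convex optimization with backtracking," *Found. Comput. Math.*, vol. 14, 2014.

[5] L. Calatroni and A. Chambolle, "Backtracking strategies for accelerated descent methods with smooth composite objectives," arXiv:1709.09004, 2017.

[6] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Optimal convergence rates for Nesterov acceleration," arXiv:1805.05719, 2018.

[7] J. Zhang, A. Mokhtari, S. Sra, and A. Jadbabaie, "Direct Runge-Kutta discretization achieves acceleration," *Proc. NeurIPS*, 2018.

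[8] S. Vaswani and R. Babanezhad, "Armijo line-search can make (stochastic) gradient descent provably faster," *Proc. ICML*, 2025, arXiv:2503.00229.

[9] V. Apidopoulos, J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions," *Math. Program.*, vol. 187, 2021.

[10] Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, and T. Wu, "No universal remainder rate for Chambolle-Dossal acceleration," arXiv:2609.31557, 2026.

[11] A. C. Wilson, L. Mackey, and A. Wibisono, "Accelerating rescaled gradient descent: Fast optimization of smooth functions," arXiv:1902.08825, 2019.

[12] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042, 2018.

[13] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.

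[14] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[15] P. Morteza and S. Wright, "When are Nesterov trajectories eventually locally minimizing?," arXiv:2610.33341, 2026.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[17] Z. Ji, N. Srebro, and M. Telgarsky, "Fast margin maximization via dual acceleration," *Proc. ICML*, 2021.
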